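# Eliminations Alone Can Inflate the Error of Asymptotic Parallel Selection by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic parallel selection (APS) procedure of Luo, Hong, Nelson and Wu (2015) compares simulated alternatives on whatever observations the processors have returned. Its error bound $\alpha$ is proved only in a limit. One obstacle to a finite-sample bound is that each elimination changes the later sample sizes of the survivors. We show that this effect alone rules out such a bound. Let $\alpha\to0$ with $k=\alpha^{-\beta+o(1)}$ alternatives, where $\beta\ge1$. For any $\eta>0$, we construct instances on which APS errs with probability at least $(2/\sqrt\pi-\eta)\,\alpha\sqrt{\log(1/\alpha)}$. They have normal outputs, constant replication times and round-robin input. Their first-stage size and number of processors are polylogarithmic in $k$. For normal outputs, replication times independent of the outputs, and a first stage of at least $\log^6(k/\alpha)$ observations, the constant $2/\sqrt\pi$ cannot be increased by more than 12%. The gap vanishes as $\beta\to\infty$.

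*Keywords:* ranking and selection; parallel computing; dependence caused by eliminations; lower bounds.

## 1. Introduction

Choosing the best of many simulated designs is a routine task in operations research, whether the designs are production lines, inventory policies or staffing plans. A fully sequential ranking-and-selection (R&S) procedure samples the alternatives in turn and discards those that fall far enough behind. It promises that the probability of incorrect selection (PICS) is at most $\alpha$ whenever the best mean leads by a given amount $\delta$.

Luo et al. (2015) gave two ways to run such a procedure on parallel processors. Their vector-filling procedure restores the input order of the observations and keeps an exact guarantee. Their APS procedure uses every completed observation and needs much less memory. Its guarantee, however, holds only as $\delta\to0$ with the numbers of alternatives and processors fixed.

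They identified two statistical obstacles to an exact guarantee. The first is that an output may be correlated with the time needed to compute it. The second, described in their §2.4, remains even when replication times are constant. Removing an alternative from the queue changes when the others finish, so sample sizes come to depend on sample means. They showed that this dependence exists, but did not determine its effect on the PICS. *Can eliminations alone make the procedure invalid, and by how much?*

One might expect the effect to be negligible. Every survivor is submitted equally often, in a fixed order, and no replication time carries information about an output. We show that the queue can nevertheless carry out a precise optional-stopping rule against the best alternative. Throughout, the outputs are normal and

$$\alpha\to0,\qquad \frac{\log k}{\log(1/\alpha)}\to\beta\in[1,\infty). \tag{1}$$

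Our main result, Theorem 1, gives instances with constant replication times on which $\mathrm{PICS}/\alpha$ is at least $(2/\sqrt\pi-\eta)\sqrt{\log(1/\alpha)}$. They use only polylogarithmically many processors in $k$, so alternatives far outnumber processors, as APS intends.

Two supporting bounds, in Theorem 2, calibrate the example. Both assume replication times independent of the outputs and a first stage of at least $\log^6(k/\alpha)$ observations. The first says that no such instance is asymptotically worse than ours by more than 12%. The second says that the PICS would be at most $(1+o(1))\alpha$ if eliminated alternatives stayed in the queue.

Three lines of earlier work are relevant. The first concerns unequal sample sizes in R&S. The triangular region of Fabian (1974), used by Kim and Nelson (2001), was applied to unequal sample sizes by Hong (2006). Robbins and Siegmund (1974) showed that, for two populations, the comparison statistic keeps its Brownian structure under translation-invariant adaptive sampling. Jennison et al. (1982) observed that this can fail with three or more populations. That is the closest precedent for our result, but it concerns an experimenter who chooses to sample adaptively. In our example the sampling rule is round robin.

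The second line concerns parallel simulation. Heidelberger (1988) and Glynn and Heidelberger (1991) studied the bias caused by dependence between outputs and replication times. Ni et al. (2017) obtained a valid parallel R&S procedure by using batches in a predetermined order. We know of no earlier proof that a parallel round-robin procedure violates its error bound solely because of eliminations.

The third line supplies our analytical tools. Mixtures of likelihood ratios and time inversion appear in Robbins and Siegmund (1970). Lai and Siegmund (1977) used mixtures to evaluate small error probabilities. Kaufmann and Koolen (2021) used them to obtain stopping thresholds that are valid under any sampling rule. Theorem 2 is an application of these tools. The contribution of this paper is the queueing construction and the lower bound that it yields.

Section 2 describes the model. Section 3 presents and analyzes the example, §4 proves the supporting bounds, and §5 concludes.

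## 2. The Output Sequence and the Elimination Rule

### 2.1. The Queueing Model

Alternative $i$ produces independent $N(\mu_i,\sigma_i^2)$ outputs with $\sigma_i>0$, independently of the other alternatives. We measure outputs in units of $\delta$, so that $\mu_i\le\mu_1-1$ for $i\ge2$. Replication times are positive, and their entire array is independent of the outputs.

The input sequence consists of cycles. Each cycle lists the surviving alternatives in order and ends with a *phantom*, which takes no time. Whenever one of the $m$ processors is free, it takes the next entry. *Stage* $r$ occurs when the $r$th phantom is taken, and comparisons are made then, before any later entry starts. An eliminated alternative leaves the input sequence, but its running replications finish. Simultaneous completions may be handled in any order that does not depend on their outputs.

Let $N_i$, $\bar Y_i$ and $S_i^2$ be the number, mean and sample variance of the completed observations of alternative $i$. Put

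$$a=\log\frac{k-1}{2\alpha},\qquad q=\frac1{1+\beta}\le\frac12,\qquad s_i=\frac{2a\sigma_i^2}{N_i},\qquad \hat s_i=\frac{2aS_i^2}{N_i}.$$

Under (1), $\log(1/\alpha)\sim qa$ and $\log k\sim(1-q)a$.

Let $n_0$ be the first-stage size. Among survivors with at least $n_0$ observations, APS lets $i$ eliminate $i'$ when

$$\bar Y_i-\bar Y_{i'}>\tfrac12(\hat s_i+\hat s_{i'}-1)^+. \tag{2}$$

This is Step 3 of Procedure 2 in Luo et al. (2015), rewritten in our units. The PICS is the probability that alternative 1 is eliminated.

It is convenient to define

$$h_i=-\bar Y_i+\tfrac12\hat s_i,\qquad H_i=-\bar Y_i-\tfrac12(\hat s_i-1).$$

Then (2) implies $h_i<H_{i'}$, and the two conditions are equivalent when $\hat s_i+\hat s_{i'}\ge1$.

### 2.2. Brownian Representation

Given the replication times, the outputs recorded so far determine which replication finishes next, and its output is independent of them. We may therefore assign to the successive completions of each alternative the successive terms of an i.i.d. normal sequence.

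Define the errors $e_1=\mu_1-\bar Y_1$ and $e_i=\bar Y_i-\mu_i$ for $i\ge2$. The values of $e_i$ at sample sizes $N$ and $N'$ have covariance $\sigma_i^2/\max(N,N')$. Hence we may write, for all sample sizes at once,

$$e_i=\mathcal B_i(s_i)/\sqrt{2a}, \tag{3}$$

where the $\mathcal B_i$ are independent standard Brownian motions.

**Lemma 1 (Uniform Bounds).**

*(a) For $\lambda>0$, the variables $\sup_{N_i}(e_i-\lambda s_i/2)$ are bounded above by independent exponential variables of rate $2a\lambda$.*

*(b) If $n_0\ge a^6$, then with probability $1-o(\alpha)$ we have $|\hat s_i/s_i-1|\le a^{-2}$ for all $i$ and all $N_i\ge n_0$.*

*Proof.* Part (a) follows from (3) and the law of the maximum of a Brownian motion with negative drift.

For (b), Helmert's transformation shows that $S_i^2/\sigma_i^2$ is a running average of independent $\chi^2_1$ variables, and hence a reverse martingale. Doob's inequality and the Chernoff bound give a failure probability of at most $2k\exp\{-(n_0-1)a^{-4}/8\}$. This is $o(\alpha)$ because $k/\alpha\le4e^a$. ∎

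### 2.3. A Change of Measure

Fix $j\ge2$. Let $\mathbb P_\theta$ be the law obtained by lowering the mean of alternative 1 by $\theta$ and raising that of $j$ by $1-\theta$. We continue to define the errors using the original means. Thus, under $\mathbb P_\theta$,

$$e_1=\theta+\frac{\mathcal B_1(s_1)}{\sqrt{2a}},\qquad e_j=1-\theta+\frac{\mathcal B_j(s_j)}{\sqrt{2a}}. \tag{4}$$

Write

$$s=s_1+s_j,\qquad p=\frac{s_1}{s},\qquad D=e_1+e_j,$$

$$\Lambda=\frac{2a}{s}\Big(D-\frac12\Big),\qquad J=\frac{2a}{sp(1-p)},\qquad U=J(e_1-pD).$$

The log likelihood ratio of the recorded observations is

$$\begin{aligned}\ell(\theta)&=\frac{2a}{s_1}\Big(\theta e_1-\frac{\theta^2}2\Big)+\frac{2a}{s_j}\Big((1-\theta)e_j-\frac{(1-\theta)^2}2\Big)\\&=\Lambda+U(\theta-p)-\frac J2(\theta-p)^2.\end{aligned} \tag{5}$$

If $V\ge0$ is determined at a stopping time and vanishes when that time is infinite, then

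$$\mathbb E[e^{\ell(\theta)}V]=\mathbb E_\theta[V], \tag{6}$$

where $\ell$ is evaluated at the stopping time.

## 3. An Instance with Constant Replication Times

We first explain the idea. A wrong elimination is most likely near the tip of the continuation region, where $s_1+s_j=1$, with $e_1\approx s_1$ and $e_j\approx s_j$. A fixed schedule passes through one such configuration. A schedule that halts alternative 1 when $s_1\approx e_1$ makes a whole interval of them available.

To obtain such a schedule, we add groups of slow inferior alternatives, called *sensors*. The number of sensors that survive measures the error of alternative 1. It also determines the length of a cycle, and hence how many further replications alternative 1 receives when a batch of processors is released.

**Example 1.** Fix integers $L\ge L_0\ge2$. Put $w=qL_0$, $W=2(L+2)$ and $\rho=\lceil a\rceil^2$. Let

$$B_i=\rho^{L+2-i}\quad(1\le i\le L+1),\qquad B=\sum_{i=1}^{L+1}B_i,\qquad M=\rho^{L+3},$$

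$$m=(B+1)M,\qquad n_0=M+1,\qquad r^*=3WM,\qquad \varepsilon=\frac1{3kr^*}.$$

The alternatives enter each cycle in the order of the following table. A variance parameter $u$ means that $\sigma_i^2=uM/(2a)$, so that $s_i=uM/N_i$.

| Alternatives | Number | Mean | Variance parameter | Replication time |
|---|---|---|---|---|
| Alternative 1 | $1$ | $0$ | $w$ | $1$ |
| Sensor group $G_i$, $1\le i\le L$ | $B_i$ | $-1-b_{i\nu}$ | $3$ | $\gamma_i=2(L+i)$ |
| Sensor group $G_{L+1}$ | $\rho$ | $-1$ | $3$ | $5(L+1)$ |
| Rivals | $k-1-B-3m$ | $-1$ | $W$ | $\varepsilon$ |
| Fillers | $3m$ | $-1$ | $9W$ | $\varepsilon$ |

Here $\nu=1,\dots,B_i$ indexes the members of $G_i$, and

$$b_{i\nu}=y_{i\nu}+\frac{w}{2(i+1)},\qquad y_{i\nu}=\frac{w}{i+1+B_{i+1}/(B_{i+1}+\nu)}\in\Big(\frac w{i+2},\frac w{i+1}\Big). \tag{7}$$

Since $m=O((\log k)^{4L+8})$, the example is well defined for small $\alpha$, and all but $o(k)$ alternatives are rivals. Also, $n_0\ge a^6$.

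**Theorem 1.** *Under (1), the APS procedure applied to Example 1 satisfies*

$$\liminf\frac{\mathrm{PICS}}{\alpha\sqrt{\log(1/\alpha)}}\ \ge\ \sqrt{\frac{L_0}{\pi}}\sum_{l=L_0}^{L}\frac1{(l+1)\sqrt l}.$$

*The right side tends to $2/\sqrt\pi$ as first $L\to\infty$ and then $L_0\to\infty$.*

**Remark 1.** Taking $L_0=L=2$ already makes $\mathrm{PICS}/\alpha$ unbounded, with five distinct replication times.

**Remark 2.** There is no conflict with Theorem 1 of Luo et al. (2015). That theorem fixes $k$, $m$ and $\alpha$, so that $m$ and $n_0$ become negligible relative to the final sample sizes. In Example 1 they are not negligible. The example shows that their limit cannot be replaced by a finite-sample bound $C\alpha$ valid for all $k$, $m$ and $n_0$, whatever the constant $C$.

The proof occupies §§3.1–3.3. We fix a rival $j$, which may vary with $\alpha$. We analyze the *protected run*, in which any elimination of alternative 1, of $j$ or of a filler is ignored. Lemma 4 will show that, under the changed measure, the protection is not needed before the decisive comparison. Constants in $O(\cdot)$ may depend on $L_0$, $L$, $q$ and, later, $\theta$.

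### 3.1. Dynamics of the Queue

Call alternative 1 and the sensors *slow*, and the other alternatives *fast*. The fast replications started before stage $r^*$ take total time at most $1/3$. Slow replications have integer durations, and processors never idle. Hence, until stage $r^*$, every start and completion lies in a *window* $[t,t+1/3]$ with $t$ an integer.

Between windows, all processors hold slow replications. In each window $t\ge1$ that ends before stage $r^*$, the number of slow starts therefore equals the number $c_t$ of slow completions.

Let $R_t$ be the number of replications of alternative 1 started by the end of window $t$, and let $t^*=2\gamma_1=4L+4$. During window $t\ge2$,

$$R_{t-2}\le N_1\le R_{t-1}. \tag{8}$$

**Lemma 2 (Counting Cycles).** *For large $a$, the protected run has the following properties.*

*(a) At each stage $r\le r^*$, $N_j=r$.*

*(b) For $i\le L$, a member of $G_i$ has fewer than $n_0$ observations through window $\gamma_i$, and at least $n_0$ from window $\gamma_i+2$ on. It has at most $M+M/B+1$ observations before window $t^*$.*

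*(c) $R_0=M$. For $1\le t<t^*$, we have $R_t-R_{t-1}=O(M/\rho)$ unless $t=\gamma_i$ for some $i\le L$. In that case*

$$R_t-R_{t-1}=M\Big[\frac{B_i}{K}+O(1/\rho)\Big], \tag{9}$$

*where $K$ lies between the smallest and largest numbers of slow survivors left by the stages in that window.*

*(d) $R_{t^*-1}\le(L+2)M$. In particular, $s_j\ge2$ before window $t^*$.*

*Proof.* Some processor starts at least three of the $3m$ fillers in each cycle. The phantom is therefore taken at least $2\varepsilon$ after that cycle's replication of $j$ starts. This proves (a).

In window 0, each slow alternative starts exactly $M$ replications. In windows $1,\dots,\gamma_1-1$, only the $M$ processors that were running alternative 1 become free, and each can start at most one sensor replication. No sensor has an observation yet, so these starts are spread cyclically over all $B$ sensors. Since $M>B+1$, every sensor receives one in window 1. Any sensor replication started in window $\gamma_1$ or later finishes no earlier than window $t^*$. This gives (b). Members of $G_{L+1}$ have no observations through window $t^*$, so every cycle contains at least $\rho$ slow entries.

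For $1\le t<t^*$, the slow completions in window $t$ consist of:

- the $B_iM$ initial replications of $G_i$, if $t=\gamma_i$;
- the replications of alternative 1 started in window $t-1$;
- at most $M$ other sensor replications.

Suppose inductively that alternative 1 started at most $2M$ replications in window $t-1$. Then $c_t=B_iM+O(M)$ if $t=\gamma_i$, and $c_t=O(M)$ otherwise. In the latter case the window contains $O(M/\rho)$ cycles.

In the former case, the incomplete cycles at the two ends of the window account for $O(B)$ slow starts. Dividing the remaining starts by the average number $K\ge\rho$ of slow entries in a complete cycle gives (9). By (b), no member of $G_i$ has been eliminated, so $K\ge B_i$. The increment is thus at most $(1+o(1))M$, which continues the induction.

Summing over the fixed number of windows gives (d). The upper bounds also apply to any initial part of a window, so stage $r^*$ cannot occur before window $t^*$. ∎

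### 3.2. The Sample Size of the Best Alternative

Fix $l\in\{L_0,\dots,L\}$ and

$$\theta\in\Big(\frac w{l+1},\frac wl\Big).$$

Then $\theta<q$. In the next two lemmas we work under $\mathbb P_\theta$ and discard events whose probability tends to zero. In particular, we assume the conclusion of Lemma 1(b).

Apply Lemma 1(a) with $\lambda=1-a^{-2}$, and take a union bound at the level $(\log k+\sqrt a)/(2a\lambda)$, which tends to $(1-q)/2$. Since all inferior means are at most $-1$, we obtain

$$h_i\ge\frac{1+q}2-o(1)\ge\frac{3q}2-o(1)\qquad\text{for all }i\ne1,j\text{ and }N_i\ge n_0. \tag{10}$$

By (4) and Lemma 2(d), $h_j\ge1$ before window $t^*$. Also,

$$h_1=\theta+\frac{s_1}2+\frac{\mathcal B_1(s_1)}{\sqrt{2a}}+O(a^{-2}). \tag{11}$$

Let $y=\theta+\mathcal B_1(w/l)/\sqrt{2a}$ be the error of alternative 1 after $lM$ observations.

**Lemma 3 (Stopping Through Eliminations).** *In the protected run,*

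$$R_{t^*-1}/M=w/y+o_p(a^{-1/2}).$$

*With probability tending to one, only $O(B_2)$ slow alternatives survive to window $t^*$.*

*Proof.* By Lemma 2(b), whenever a sensor is compared before window $t^*$, its sample size is $M(1+O(1/B))$. There are polynomially many sensors in $a$, and $B\ge a^6$. Thus (3) and the reflection principle show that, simultaneously for all sensors and all these comparisons,

$$H_{i\nu}=b_{i\nu}+\xi_{i\nu}+O(a^{-2}). \tag{12}$$

Here $-\xi_{i\nu}$ is the sensor's error after $M$ observations. The $\xi_{i\nu}$ are independent $N(0,3/(2a))$ variables, and their largest absolute value is $o_p(1)$. Since a sensor has $\hat s$ close to 3, it is eliminated exactly when some eligible survivor has $h<H_{i\nu}$.

*Windows before $\gamma_l$.* We show by induction that, for $i\le l$,

$$N_1=(i+O(1/\rho))M\quad\text{throughout window }\gamma_i. \tag{13}$$

For $i=1$, this follows from (8) and Lemma 2(c). Suppose it holds up to some $i\le l-1$. In window $\gamma_i$ we have $h_1=\theta+w/(2i)+o_p(1)$. If $i\ge2$, every member of $G_{i-1}$ has

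$$b_{i-1,\nu}>\frac w{i+1}+\frac w{2i}\ge\frac wl+\frac w{2i}.$$

Because $\theta<w/l$, none of them survives the first comparison in this window. Earlier groups have disappeared in the same way. Hence $K=B_i(1+O(1/\rho))$ in (9), and (13) follows for $i+1$.

*Window $\gamma_l$.* The groups $G_1,\dots,G_{l-2}$ are gone, and $G_l,\dots,G_{L+1}$ are intact. To count the survivors of $G_{l-1}$, define

$$F(u)=\frac1{w/u-l}-1,\qquad \Psi(u)=\#\{\nu:y_{l-1,\nu}+\xi_{l-1,\nu}\le u\}.$$

For $u$ in a small fixed neighborhood of $\theta$ and large $a$, (7) gives

$$\#\{\nu:y_{l-1,\nu}\le u\}=\lfloor B_lF(u)\rfloor.$$

The function $F$ is smooth there, and the noise has mean zero and variance $O(1/a)$. Taylor's formula and the normal tail bound give $\mathbb E_\theta\Psi(u)=B_l[F(u)+O(1/a)]$ on a smaller neighborhood.

Moreover, $\operatorname{Var}\Psi(u)\le\mathbb E_\theta\Psi(u)=O(B_l)$ and $B_l\ge a^4$. Apply Chebyshev's inequality on a grid of mesh $1/a$, and use monotonicity between grid points. With probability tending to one,

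$$\Psi(u)=B_l[F(u)+O(1/a)]\quad\text{uniformly for }u\text{ near }\theta. \tag{14}$$

By (11) and (13), every comparison in window $\gamma_l$ has

$$h_1=y+\frac w{2l}+o_p(a^{-1/2}).$$

No earlier value of $h_1$ is smaller by more than $o_p(a^{-1/2})$. Indeed, if $s_1>w/l+a^{-1/4}$, the increase in $s_1/2$ dominates the Brownian term in (11). Otherwise we use the continuity of $\mathcal B_1$.

Since $\theta+w/(2l)<3q/2$, the bound (10) and $h_j\ge1$ show that the other alternatives eliminate no additional member of $G_{l-1}$. After any comparison in this window, (12) and (14) therefore give

$$B_l[1+F(y)+o_p(a^{-1/2})]$$

slow survivors. This proves the second assertion, since $l\ge2$. By (9),

$$\frac{R_{\gamma_l}}M=l+\frac1{1+F(y)}+o_p(a^{-1/2})=\frac wy+o_p(a^{-1/2}).$$

*Windows after $\gamma_l$.* As long as $N_1\le(w/\theta+o_p(1))M$, we have $h_1\ge3\theta/2-o_p(1)$. The same lower bound holds for every other alternative. On the other hand,

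$$b_{l\nu}<\frac{3w}{2(l+1)}<\frac{3\theta}2,$$

so all of $G_l$ survives. In any later window $\gamma_i$ we then have $B_i/K\le B_i/B_l\le1/\rho$. Induction over the remaining windows, using (8), shows that each adds only $O(M/\rho)$ to $R_t$. ∎

### 3.3. The Probability of Incorrect Selection

Return to the actual run. Let $E_j$ be the event that alternative 1 is eliminated, and that $j$ is the only alternative satisfying (2) against it at that stage. The events $E_j$ are disjoint. On $E_j$, evaluate $\Lambda$, $J$ and $U$ at that stage.

**Lemma 4 (The Decisive Comparison).** *For $L_0\le l\le L$ and $\theta\in(w/(l+1),w/l)$,*

$$\liminf\ \frac{e^a}{\sqrt a}\,\mathbb E_\theta\Big[\sqrt{\frac J{2\pi}}\;e^{-\Lambda-U^2/(2J)};\,E_j\Big]\ \ge\ \frac12\sqrt{\frac l{\pi w}}.$$

*Proof.* Start with the protected run. In window $t^*$, the replications of $G_1$ started in window $\gamma_1$ finish. There are at least $B_1M/2$ of them, while a cycle now has only $O(B_2)$ slow entries. If stage $r^*$ did not occur in this window, the window would contain at least a constant multiple of $\rho M$ cycles. This is impossible because $r^*=O(M)$. Hence stage $r^*$ occurs in window $t^*$.

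During this window, $s_j$ falls from at least $2-o(1)$ to $1/3$. By (8) and Lemmas 2 and 3, $s_1$ varies by only $O(a^{-2})$ and satisfies

$$s_1=y+o_p(a^{-1/2}). \tag{15}$$

Let $T$ be the first stage at which one of $1$ and $j$ satisfies (2) against the other. By (4), $\bar Y_j-\bar Y_1=D-1=O_p(a^{-1/2})$, uniformly over sample sizes of at least $n_0$. Therefore $T$ cannot occur while $s$ exceeds 1 by a fixed amount. It almost surely has occurred once $\hat s_1+\hat s_j\le1$. Since $\theta+1/3<1$, it occurs in window $t^*$, before stage $r^*$.

Between consecutive stages in this window, $s_1$ and $s_j$ change by $O(a^{-2})$. Brownian paths are Hölder continuous of order $1/3$, so $D$ changes by $o_p(1/a)$. Comparing stages $T-1$ and $T$ gives

$$|D-1|=\tfrac12(s-1)+o_p(1/a)\quad\text{at stage }T. \tag{16}$$

In particular, $s_1\to\theta$ and $s_j\to1-\theta$ in probability at stage $T$.

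We can now remove the protection. Up to and including stage $T$,

$$H_1\le\frac{1+\theta}2+o_p(1),\qquad H_j\le\frac{3\theta}2+o_p(1).$$

By (10) and $\theta<q$, no third alternative eliminates $1$ or $j$. Each of the polynomially many fillers has $3\le s_i\le9W$ when compared, and hence $H_i\le o_p(1)$. Every value of $h$ is at least $\theta-o_p(1)$, so no filler is eliminated either. The actual and protected runs thus agree until stage $T$. Up to an event of vanishing probability, $E_j$ is the event that $D>1$ at stage $T$.

Put

$$Z=\mathcal B_1(\theta)+\mathcal B_j(1-\theta),\qquad Q=\mathcal B_1(\theta)-\mathcal B_1(w/l)+\theta Z.$$

At stage $T$ we have $\sqrt{2a}(D-1)=Z+o_p(1)$. On $E_j$, (16) gives

$$\Lambda=a+o_p(1),\qquad \frac Ds=1-\frac{Z+o_p(1)}{\sqrt{2a}}.$$

Together with (15), this yields $\sqrt{2a}\,(e_1-pD)=Q+o_p(1)$. Writing $v=\theta(1-\theta)$, we obtain

$$\frac Ja=\frac2v+o_p(1),\qquad \frac{U^2}{2J}=\frac{Q^2}{2v}+o_p(1).$$

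The variable $Z$ is standard normal and independent of $\mathcal B_1(\theta)-\mathcal B_1(w/l)$. Hence $\operatorname{Var}Q=w/l-\theta+\theta^2=w/l-v$. By Fatou's lemma and the symmetry of $(Z,Q)$, the limit inferior in the lemma is at least

$$\frac1{\sqrt{\pi v}}\,\mathbb E\big[e^{-Q^2/(2v)};Z>0\big]=\frac1{2\sqrt{\pi v}}\Big(1+\frac{\operatorname{Var}Q}v\Big)^{-1/2}=\frac12\sqrt{\frac l{\pi w}}.\qquad∎$$

*Proof of Theorem 1.* By (5),

$$\int_{\mathbb R}e^{\ell(\theta)}\,d\theta=\sqrt{2\pi/J}\;e^{\Lambda+U^2/(2J)}.$$

Divide by the right side, take expectations on $E_j$, and apply (6). This gives

$$\mathbb P(E_j)=\int_{\mathbb R}\mathbb E_\theta\Big[\sqrt{\frac J{2\pi}}\;e^{-\Lambda-U^2/(2J)};\,E_j\Big]\,d\theta.$$

For each $\alpha$, take $j$ to be a rival that minimizes $\mathbb P(E_j)$. Lemma 4 and Fatou's lemma give

$$\liminf\frac{e^a}{\sqrt a}\,\mathbb P(E_j)\ge\frac12\sum_{l=L_0}^L\Big(\frac wl-\frac w{l+1}\Big)\sqrt{\frac l{\pi w}}=\frac12\sqrt{\frac w\pi}\sum_{l=L_0}^L\frac1{(l+1)\sqrt l}.$$

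There are $(1-o(1))k$ rivals, and their events are disjoint. The stated bound follows because $ke^{-a}/2\sim\alpha$ and $aw\sim L_0\log(1/\alpha)$. Finally, $\sum_{l\ge L_0}[(l+1)\sqrt l]^{-1}\sim2/\sqrt{L_0}$. ∎

## 4. Limits on the Effect of Eliminations

We now show that the example is nearly extremal, and that its excess error comes from removing alternatives from the queue.

**Theorem 2.** *Assume (1), normal outputs with $\mu_i\le\mu_1-\delta$ for $i\ge2$, replication times independent of the outputs, and $n_0\ge a^6$. The means, variances, replication times and number of processors may otherwise vary arbitrarily.*

*(a) The APS procedure satisfies*

$$\limsup\frac{\mathrm{PICS}}{\alpha\sqrt{\log(1/\alpha)}}\le\frac2{\sqrt\pi}\cdot\frac{\arcsin\sqrt q}{\sqrt q}.$$

*(b) If eliminated alternatives remain in the input sequence and their further outputs are ignored, then $\mathrm{PICS}\le(1+o(1))\alpha$.*

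The factor $\arcsin(\sqrt q)/\sqrt q$ is at most $\pi/(2\sqrt2)<1.12$ for $\beta\ge1$, and it tends to 1 as $\beta\to\infty$.

*Proof.* By Lemma 1(b), we may assume that $\hat s_i\ge(1-a^{-2})s_i$. Replacing $a$ by $a-1/a$ absorbs this factor into $s_i$ and multiplies $\alpha=(k-1)e^{-a}/2$ by $1+o(1)$. It is therefore enough to bound the probability that, for some $j$ at some stage,

$$D>1+\tfrac12(s-1)^+. \tag{17}$$

Let $q_a=a^{-1}\log(1/(2\alpha))$, so that $q_a\to q$. By Lemma 1(a), outside one event of probability at most $2\alpha$,

$$e_1-s_1/2<q_a/2 \tag{18}$$

at all sample sizes.

Fix $j$ and a large constant $\kappa$, and stop at the first stage where (17) holds. At that stage, $D>(1+s)/2$ and $\Lambda>a$. We divide the event that this stage exists and satisfies (18) into four cases, each excluding the earlier ones.

*Case 1: $|s-1|>a^{-1/3}$.* Let $s_0=1\pm a^{-1/3}$, with the sign of $s-1$, and let $\lambda=(1+s_0)/(2s_0)$. Then $(1-\lambda)s\ge(1-\lambda)s_0$, so

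$$D-\lambda s/2>(1+s_0)/4.$$

By Lemma 1(a), the probability for each sign is at most $(1+z)e^{-z}$, where

$$z=\frac{a(1+s_0)^2}{4s_0}=a+\frac{a^{1/3}}{4s_0}.$$

This is $o(e^{-a})$.

*Case 2: $p\ge q_a$.* We have $e_1=pD+U/J>p/2+s_1/2+U/J$. Thus (18) gives $p+2U/J<q_a\le p$. By (5), $\ell(q_a)\ge\Lambda>a$. By (6), the probability is at most $e^{-a}$.

*Case 3: $p\le\kappa^4/a$.* Here $s_1\le2\kappa^4/a$, so

$$e_1\le X:=\frac1{\sqrt{2a}}\max_{u\le2\kappa^4/a}\mathcal B_1(u).$$

Also, $e_j-s_j/2>1/2-X$. Lemma 1(a) and the reflection principle bound the probability by $e^{-a}\,\mathbb Ee^{2aX}\le2e^{2\kappa^4}e^{-a}$.

*Case 4: the remaining event, denoted $A_j$.* Below, $\epsilon_\kappa$ denotes quantities that vanish when first $a\to\infty$ and then $\kappa\to\infty$. Put $d=\kappa/\sqrt J$ and $g(\theta)=[\theta(1-\theta)]^{-1/2}$. On $A_j$ we have $J\ge a/p$, and hence $d\le\min\{p/\kappa,\kappa/\sqrt a\}$. Pairing $\theta=p+u$ with $\theta=p-u$ in (5) gives

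$$\int_{p-d}^{p+d}g(\theta)e^{\ell(\theta)}\,d\theta\ge(1-\epsilon_\kappa)\,e^ag(p)\sqrt{\frac{2\pi}J}\ge(1-\epsilon_\kappa)\,e^a\sqrt{\frac\pi a}.$$

Take expectations on $A_j$ and use (6) to obtain

$$\mathbb P(A_j)\le(1+\epsilon_\kappa)\,e^{-a}\sqrt{\frac a\pi}\int_0^{q+o(1)}g(\theta)\,\mathbb P_\theta(A_j,\ |p-\theta|\le d)\,d\theta. \tag{19}$$

On the event inside the integral, $s_1/\theta$ and $s_j/(1-\theta)$ are within $\epsilon_\kappa$ of 1. By (4) and (17), $\mathcal B_1(s_1)+\mathcal B_j(s_j)>0$. Brownian scaling shows that this sum differs from the standard normal variable $\mathcal B_1(\theta)+\mathcal B_j(1-\theta)$ by at most the sum of the oscillations of two standard Brownian motions on $[1-\epsilon_\kappa,1+\epsilon_\kappa]$. The probability inside (19) is therefore at most $1/2+\epsilon_\kappa$, uniformly in $\theta$.

Now sum over $j$, and use $\int_0^qg=2\arcsin\sqrt q$:

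$$\mathrm{PICS}\le O_\kappa(\alpha)+(1+\epsilon_\kappa)\,2\alpha\sqrt{a/\pi}\,\arcsin\sqrt q.$$

Letting $a\to\infty$ and then $\kappa\to\infty$ proves (a).

For (b), condition on the replication times. The sample sizes at each stage are then nonrandom. Put $\tau=2a/s$. The covariances in (3) show that $\tau D$ is a standard Brownian motion observed at the times $\tau$, as in Robbins and Siegmund (1974).

By Case 1, we need only consider a first occurrence of (17) with $\tau=2a(1+O(a^{-1/3}))$. Change measure by $e^\Lambda=e^{\tau D-\tau/2}$, which exceeds $e^a$ at that stage. Under the new measure, $\tau(D-1)$ is a standard Brownian motion. It is positive somewhere in this range of $\tau$ with probability $1/2+o(1)$. Each $j$ therefore contributes at most $(1/2+o(1))e^{-a}$, which proves (b). ∎

**Remark 3.** The two theorems determine the correction that APS needs in this regime. Suppose that it is run with

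$$a'=a+\tfrac12\log\log(1/\alpha)+c$$

in place of $a$, and with $n_0\ge(a')^6$. This is APS at the nominal level $\alpha e^{-c}/\sqrt{\log(1/\alpha)}$. Since $e^{0.23}>\sqrt{\pi/2}$, the choice $c=0.23$ gives $\mathrm{PICS}\le\alpha$ for all sufficiently small $\alpha$ under the assumptions of Theorem 2. Since $e^{0.12}<2/\sqrt\pi$, Theorem 1 shows that $c=0.12$ does not.

## 5. Conclusions and Future Work

The dependence identified in §2.4 of Luo et al. (2015) can invalidate APS by itself. In regime (1), with normal outputs, constant replication times and $n_0\ge a^6$, the worst-case error has exact order $\alpha\sqrt{\log(1/\alpha)}$. Its constant tends to $2/\sqrt\pi$ as $\beta\to\infty$.

Several questions remain. Our result is asymptotic in $\alpha$, and we have not exhibited a failure at a specified level such as $0.05$. The example uses a first stage comparable to the final sample sizes, and we do not know whether a short first stage permits the same behavior. We have also not determined the fewest processors that suffice. Finally, for finite $\beta$, the constants in Theorems 1 and 2 differ by up to 12%.
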